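\documentclass[notitlepage,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\al}{\alpha}
\newcommand{\sig}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\To}{\Rightarrow}
\newcommand{\iy}{\infty}
\newcommand{\w}{\wedge}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\pf}[1]{\noindent{\bf Proof#1:}}

\begin{document}

\title{A sharp mixing condition for existence of diffusion limits for serve-the-longest-queue with equal buffers}
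\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study serve-the-longest-queue with equal buffers and exponential service in the Halfin-Whitt regime. Arrivals are obtained by accelerating one stationary, strongly mixing process that obeys the functional central limit theorem. We show that every subsequential limit is a reflected diffusion with a constant, deterministic direction of reflection, and that these directions form a compact connected subset of the simplex. The set is a point, so that the diffusion limit exists, under the Doukhan-Massart-Rio condition. For bounded arrival counts this condition is summability of the mixing coefficients, and it is sharp: for every non-summable, nonincreasing, doubling rate there is a counterexample that mixes at least that fast. Moreover, {\it every} nonempty compact connected set of directions is produced by independent Markov-driven batch arrivals with the first and second order data of Poisson processes.
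\end{abstract}

\section{Introduction}\label{sec1}

We consider a many-server queue with $N$ customer classes and $N$ buffers of the same size, operating under the serve-the-longest-queue (SLQ) policy in the Halfin-Whitt (HW) regime. Under SLQ the buffers fill up together. The proportions in which the classes then lose customers determine the direction in which the limit process is reflected. Our goal is to find out when these proportions converge, if the arrivals are given by a fixed stationary process whose time is accelerated.

The question comes from the work of Atar and Saha. They obtained a diffusion limit when one buffer is asymptotically smaller than the others \cite{AS-game}. For equal buffers they showed that the first and second order data do not determine the limit, and that a limit need not exist \cite{AS}. Their example uses a deterministic periodic pattern that is redesigned for each value of the scaling parameter. They asked whether existence can fail for more usual arrival models, and singled out accelerated renewal processes as a test case \cite[Problem 1]{AS}.

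We treat the class of stationary, strongly mixing arrival processes that satisfy the functional central limit theorem (FCLT). Batches and dependence between classes are allowed, and no regenerative structure is assumed. Within this class we prove the following.
\begin{itemize}
\item[(i)] The subsequential limits are reflected diffusions with constant, deterministic directions of reflection. The directions form a compact connected set $\calK$ (Theorem \ref{th1}).
\item[(ii)] The limit exists under the condition of Doukhan, Massart and Rio \cite{DMR}. For bounded arrival counts, this says that the mixing coefficients are summable (Theorem \ref{th2}).
\item[(iii)] Summability cannot be relaxed to any non-summable, nonincreasing, doubling rate, such as $1/(k\log k)$. This is so even for independent classes with bounded counts and no fixed times of discontinuity. With unbounded batches, $\calK$ can be any nonempty compact connected subset of the simplex (Theorem \ref{th4}).
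\end{itemize}
The sources used in (iii) send a burst of random size and then pause for a correspondingly long time. For a class of them we compute the direction of reflection explicitly (Theorem \ref{th3}). Bursts too small to appear in the FCLT can then account for almost all losses.

Vacant buffer places under SLQ evolve like customers under join-the-shortest-queue, for which state space collapse is classical \cite{FS,Rei}. State space collapse identifies the total loss, but not its division among the classes. Microscopic structure is known to affect the boundary behavior of other scaling limits, for example in \cite{AC,BPP}, where the Markov property is available. In its absence, we work with the total number of losses of each class that are saved by $y$ initial vacancies. This is an analogue of a relative value function, or of a Busemann function. We show that its mean is nearly linear on each scale of $y$, and estimate the change of slope from one scale to the next. A maximal inequality of Rio \cite{Rio} makes these changes summable.

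Section \ref{sec2} describes the model and its subsequential limits. Section \ref{sec3} contains the existence result, and Section \ref{sec4} the counterexamples.

\medskip

The notation is as follows. For $x\in\R^N$, $|x|$ is the $\ell_1$ norm. The standard basis is $\{\be_i\}$, $1=\sum_i\be_i$, and $\Delta=\{p\in\R_+^N:|p|=1\}$. We write $\|f\|_T=\sup_{t\le T}|f(t)|$, and $\To$ for convergence in distribution, in the $J_1$ topology in the case of processes. A sequence is $C$-tight if it is tight and its limits have continuous paths. Positive constants $C,c$ may depend on the model, whereas $C_0,c_0$ depend only on $N$ and the arrival rates. Their values may change from line to line.

\section{Subsequential limits in the Halfin-Whitt regime}\label{sec2}

The $n$th system has $n$ identical servers and $N\ge2$ buffers, each of size $\beta^n=\lfloor\beta\sqrt n\rfloor$, where $\beta>0$. A class-$i$ arrival takes an idle server if there is one. Otherwise it joins buffer $i$, or is lost if that buffer is full. Simultaneous arrivals are handled in order of class. A server that completes a job takes a customer from a longest nonempty queue. To break ties, each departure carries an independent, uniformly distributed ordering of the classes. Class-$i$ service times are exponential with rate $\mu^n_i=\mu_i+n^{-1/2}\hat\mu_i+o(n^{-1/2})$, where $\mu_i>0$.

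The arrival process is $E^n(t)=E(nt)$. Here $E$ is a $\Z_+^N$-valued, nondecreasing, right-continuous process with $E(0)=0$. Let $\xi_j=(E(j+t)-E(j))_{t\in[0,1]}$ for $j\in\Z_+$. The strong mixing coefficients are $\al(0)=1$ and, for $k\ge1$,
\[
\al(k)=\sup\big\{|\PP(F\cap F')-\PP(F)\PP(F')|:\ j\ge0,\ F\in\sig(\xi_l,\,l\le j),\ F'\in\sig(\xi_l,\,l\ge j+k)\big\}.
\]
Our standing assumption is the following.
\begin{itemize}
\item[(A)] The sequence $\{\xi_j\}$ is stationary, $\al(k)\to0$, and $\la:=\EE E(1)\in(0,\iy)^N$. The processes $n^{-1/2}(E(nt)-n\la t)$ converge in distribution to a driftless Brownian motion (BM), with a possibly degenerate covariance matrix $\Sigma$.
\end{itemize}
Put $\La=|\la|$, $\la_*=\min_i\la_i$ and $\sig^2=\La+1\cdot\Sigma1>0$. The load is critical: $\sum_i\rho_i=1$, where $\rho_i=\la_i/\mu_i$.

Let $Q^n$, $\Psi^n$ and $X^n=Q^n+\Psi^n$ count, by class, the customers in the buffers, in service and in the system. Let $R^n$ count losses. Departures are given by $D^n_i(t)=S_i(\mu^n_i\int_0^t\Psi^n_i(u)du)$, where the $S_i$ are unit-rate Poisson processes. Set
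\[
\hat X^n=\frac{X^n-n\rho}{\sqrt n},\qquad \hat\Psi^n=\frac{\Psi^n-n\rho}{\sqrt n},\qquad \hat Q^n=\frac{Q^n}{\sqrt n},\qquad \hat R^n=\frac{R^n}{\sqrt n}.
\]
We assume that $Q^n(0)=0$ and $\hat X^n(0)\To X_0$. The initial state, $E$, the processes $S_i$ and the orderings are mutually independent.

Let $W$ be a BM independent of $X_0$, with drift $(-\rho_i\hat\mu_i)_i$ and covariance $\Sigma+{\rm diag}(\la)$. Let $\bb_i(x)=-\mu_i(x_i-N^{-1}(1\cdot x)^+)$. For $p\in\Delta$, denote by $(X^p,L^p)$ the solution of
\begin{equation}\label{sde}
X(t)=X_0+W(t)+\int_0^t\bb(X(u))du-pL(t),\qquad 1\cdot X(t)\le N\beta,
\end{equation}
where $L$ is continuous, nondecreasing, starts at zero and increases only when $1\cdot X=N\beta$. Equivalently, $X^p=\mathcal S_p(X_0+W)$, where $x=\mathcal S_p(f)$ solves
\[
x=\Gamma_p\Big(f+\int_0^\cdot\bb(x(u))du\Big),\qquad \Gamma_p(f)(t)=f(t)-p\sup_{s\le t}(1\cdot f(s)-N\beta)^+.
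\]
Since $\bb$ and $\Gamma_p$ are Lipschitz, Picard iteration and Gronwall's lemma show that $\mathcal S_p$ is well defined and Lipschitz in each norm $\|\cdot\|_T$. The SLQ limits in \cite{AS,AS-game} correspond to $p=\be_k$.

The law of $X^p$ determines $p$. Indeed, by the occupation times formula $X^p$ spends zero time on the boundary, so $pL^p=-\int_0^\cdot1_{\{1\cdot X^p=N\beta\}}dX^p$. Also $\PP(L^p(1)>0)>0$, because $W$ is nondegenerate.

\begin{theorem}\label{th1}
Assume (A). There is a bounded continuous function $P:(0,\iy)\to\R_+^N$, determined by the law of $E$, with the following properties. The set $\calK$ of its limit points at infinity is a nonempty, compact, connected subset of $\Delta$. Along any subsequence on which $P(\sqrt n)\to p$,
\[
(\hat X^n,\hat R^n)\To(X^p,pL^p).
\]
The subsequential limits of $\hat X^n$ are exactly the processes $X^p$, $p\in\calK$. In particular, the diffusion limit exists if and only if $\calK$ is a single point.
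\end{theorem}

The function $P$ is defined through a simpler system, which we call the {\it vacancy model}. Its state $Z\in\Z_+^N$ represents the vacant places in the buffers. It is driven by $E$ and by an independent Poisson process $S$ of rate $\La$, whose points carry independent uniform orderings. At a point of $S$, a smallest coordinate of $Z$, selected by the ordering, increases by one. At a class-$i$ arrival, $Z_i$ decreases by one if it is positive, and otherwise a class-$i$ loss is recorded.

Write $Z(z,t)$ and $R(z,t)$ for the state and the cumulative loss vector when the initial state is $z$. With $U=S-|E|$ and $I(t)=-\inf_{s\le t}U(s)$, we have
\begin{equation}\label{bal}
|Z(z,t)|=|z|+U(t)+|R(z,t)|.
\end{equation}
The next two lemmas are pathwise. They hold for any locally finite input in which no point of $S$ coincides with another event.

\begin{lemma}\label{lem1}
(i) If $z\le z'$, then $Z(z,t)\le Z(z',t)$, and $R(z,t)-R(z',t)$ is nondecreasing in $t$.

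(ii) For all $z,z'$, one has $|Z(z,t)-Z(z',t)|+|R(z,t)-R(z',t)|\le|z-z'|$.

(iii) Adding one arrival, or one point of $S$, changes $R(z,t)$ by at most 1 in norm. Adding an arrival decreases no coordinate of $R(z,t)$.
\end{lemma}

\pf{}
Let $z\le z'$. An arrival preserves the order, and if it is lost from $z'$ then it is lost from $z$. Suppose a point of $S$ selects $i$ in $z$, and $z_i=z'_i$. Then the set of minimal coordinates of $z'$ contains $i$ and is contained in that of $z$. Hence $i$ is selected in $z'$ too. This proves (i). By (i) and \eqref{bal}, (ii) holds with equality when $z\le z'$. The general case follows by comparing both states with $z\vee z'$. For (iii), apply (i) and (ii) from the time of the added event.
\qed

For $y\ge0$, define the balanced state $z(y)$ by $z_i(y)=\lfloor(y+N-i)/N\rfloor$. It is nondecreasing in $y$, and $|z(y)|=\lfloor y\rfloor$. We write $Z(y,t)$ and $R(y,t)$ when the initial state is $z(y)$. Let
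\begin{align*}
M(s,t)&=1+\sup_{u\in[s,t]}\big\{|E(u)-E(s)-\la(u-s)|+|S(u)-S(s)-\La(u-s)|\big\},\\
G(t)&=1+\sup_{s\le t}\{2M(s,t)-\la_*(t-s)\},
\end{align*}
and put $M(t)=M(0,t)$ and $G^*(t)=\sup_{s\le t}G(s)$. Then $G^*(t)\le5M(t)$. Treating separately $t-s\le\delta n$ and $t-s>\delta n$, for small $\delta$, the FCLT gives
\begin{equation}\label{Gsmall}
n^{-1/2}G^*(nT)\To0\qquad\text{for every }T.
\end{equation}

\begin{lemma}\label{lem2}
For $y,t\ge0$, one has $|Z(y,t)-z(|Z(y,t)|)|\le C_0G(t)$. If a loss occurs at time $t$, then $|Z(y,t)|\le C_0G(t)$. Moreover,
\begin{equation}\label{Rb}
(I(t)-y)^+\le|R(y,t)|\le(I(t)-y+C_0G^*(t))^+,\qquad |R(y,t)|\le(C_0M(t)-y)^+.
\end{equation}
\end{lemma}

\pf{}
Write $Z=Z(y,\cdot)$ and $\bar Z=|Z|/N$. Suppose that $Z_i(t)>\bar Z(t)+1$, and let $[s,t]$ be the maximal interval ending at $t$ on which this inequality holds. Then $s>0$. On $[s,t]$ no point of $S$ selects $i$, and no class-$i$ loss occurs. Choose $u<s$ with no events in $(u,s)$. Then
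\[
Z_i(t)-Z_i(u)=-(E_i(t)-E_i(u))\le M(u,t)-\la_*(t-u),\qquad \bar Z(t)-\bar Z(u)\ge-M(u,t).
\]
Hence $Z_i(t)-\bar Z(t)\le G(t)$ for all $i$ and $t$. These $N$ differences sum to zero, and the first two assertions follow. The lower bound in \eqref{Rb} follows from \eqref{bal} and $|Z|\ge0$. The upper bounds follow from \eqref{bal} at the last loss time in $[0,t]$.
\qed

Let $R_t(z,u)$ be the loss vector over $(t,u]$ when the model is started from $z$ at time $t$. By Lemma \ref{lem1}, the limit
\[
H_t(z)=\lim_{u\to\iy}\big(R_t(0,u)-R_t(z,u)\big)\in\Z_+^N
\]
exists, and is nondecreasing and 1-Lipschitz in $z$. It depends only on the input after time $t$. Splitting the losses at time $t$ gives
\begin{equation}\label{coc}
H_0(z)=R(0,t)-R(z,t)+H_t(Z(z,t))-H_t(Z(0,t)).
\end{equation}
For scalar arguments, set $H_t(y)=H_t(z(y))$ if $y\in\Z_+$, interpolate linearly, and set $H_t(y)=0$ for $y<0$. This is a 1-Lipschitz function on $\R$. For integer $t$ it has the same law as $H_0$. Define
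\begin{equation}\label{defP}
h(y)=\EE H_0(y),\qquad P(x)=h(x)/x.
\end{equation}

\begin{proposition}\label{prop1}
Assume (A). If $P(\sqrt n)\to p$ along a subsequence, then $p\in\Delta$ and, along that subsequence,
\begin{equation}\label{split}
n^{-1/2}\sup_{y\ge0}\ \sup_{t\le nT}|R(y,t)-p(I(t)-y)^+|\To0\qquad\text{for every }T.
\end{equation}
Moreover, as $x\to\iy$,
\begin{equation}\label{slow}
x^{-1}h(xy)-yP(x)\to0,\qquad\text{locally uniformly in }y\ge0.
\end{equation}
\end{proposition}

\pf{}
By \eqref{bal}, \eqref{coc} and Lemma \ref{lem2}, for all $y,t\ge0$,
\begin{equation}\label{coc2}
|H_0(y)-R(0,t)-H_t(y+U(t))+H_t(I(t)+U(t))|\le2(I(t)-y)^++C_0G^*(t).
\end{equation}
Consider the random functions
\[
n^{-1/2}U(n\,\cdot),\qquad n^{-1/2}R(0,n\,\cdot),\qquad n^{-1/2}H_{\lceil nt\rceil}(\sqrt n\,\cdot)\quad(t\ge0\text{ rational}).
\]
The first converges to a driftless BM of variance $\sig^2$. The second is $C$-tight by \eqref{Gsmall} and \eqref{Rb}, since its coordinates are nondecreasing. The others are 1-Lipschitz and vanish at zero. Let $(U^\circ,R^\circ,\{H^\circ_t\})$ be a joint limit along a further subsequence, and let $I^\circ(t)=-\min_{s\le t}U^\circ(s)$. Then $|R^\circ|=I^\circ$. By \eqref{coc2}, for rational $t$ and $y\ge I^\circ(t)$,
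\begin{equation}\label{coc3}
H^\circ_0(y)=R^\circ(t)+H^\circ_t(y+U^\circ(t))-H^\circ_t(I^\circ(t)+U^\circ(t)).
\end{equation}
Taking $y=I^\circ(t)$ and using continuity, we get $R^\circ(t)=H^\circ_0(I^\circ(t))$ for all $t$.

Each $H^\circ_t$ has the law of $H^\circ_0$. Adjoining the independent marked Poisson process $S$ to $E$ does not increase the mixing coefficients. Since $\al(k)\to0$, the function $H^\circ_t$ is therefore independent of $(U^\circ,R^\circ)|_{[0,s]}$ for every $s<t$. By continuity the same holds for $s=t$.

Fix $y,y'>0$. Let $\tau$ be the hitting time of $-y$ by $U^\circ$, and let $\tau_m=\lceil m\tau\rceil/m$. The restriction $H^\circ_0|_{[0,y]}$ is determined by $(U^\circ,R^\circ)|_{[0,\tau]}$. Decomposing according to the value of $\tau_m$ shows that $H^\circ_{\tau_m}$ is independent of this restriction and has the law of $H^\circ_0$. By \eqref{coc3} and the Lipschitz property,
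\[
H^\circ_0(y+y')-H^\circ_0(y)-H^\circ_{\tau_m}(y')\to0\quad\text{a.s., as }m\to\iy.
\]
Thus $H^\circ_0$ has stationary independent increments on $\R_+$. As it is 1-Lipschitz, each coordinate of $H^\circ_0(y)$ has variance at most $m(y/m)^2$ for every $m$. So $H^\circ_0$ is deterministic and linear on $\R_+$, and its slope is $p$ by bounded convergence. It follows that $R^\circ=pI^\circ$ and $|p|=1$.

If $y>I(t)$, then $|R(y,t)|\le C_0G^*(t)$. If $y\le I(t)$, then Lemma \ref{lem2} gives $|Z(y,t)-Z(0,t)|\le C_0G^*(t)$, and so $R(y,t)=R(0,t)-H_0(y)+O(G^*(t))$ by \eqref{coc}. This proves \eqref{split}.

We have also shown that $h(\sqrt ny)/\sqrt n\to py$, locally uniformly in $y\ge0$, along the subsequence. Given any sequence of values $x\to\iy$, take $n=\lceil x^2\rceil$ and extract a subsequence on which $P(\sqrt n)$ converges. This yields \eqref{slow}.
\qed

\pf{ of Theorem \ref{th1}}
The function $P$ is bounded and continuous, so $\calK$ is nonempty, compact and connected. Since $h$ is Lipschitz, $\calK$ is also the set of limit points of $P(\sqrt n)$, and $\calK\subset\Delta$ by Proposition \ref{prop1}. It remains to prove convergence along a subsequence on which $P(\sqrt n)\to p$.

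Fix $T,\kappa>0$, and let $\tau=T\w\inf\{t:|\hat\Psi^n(t)|\ge\kappa\}$. With $S'$ an independent Poisson process of rate $\La$, define
\[
S^n(nt)=|D^n(t\w\tau)|+S'(nt)-S'(n(t\w\tau)).
\]
Use the filtration in which $E$, $X^n(0)$ and the sequence of orderings are known at time zero. In it, $S^n$ has an intensity $\gamma^n$ with $|\gamma^n-\La|\le C_\kappa n^{-1/2}$. By Girsanov's theorem for point processes \cite[Ch.~VI]{Bre}, for large $n$ there is an equivalent measure $\PP'$, agreeing with $\PP$ at time zero, under which $S^n|_{[0,nT]}$ is Poisson of rate $\La$ and independent of the time-zero data. It satisfies
\[
\EE'[(d\PP/d\PP')^2]\le\exp(C_\kappa^2T/\La).
\]
By the Cauchy-Schwarz inequality, $\PP(F)\le C\PP'(F)^{1/2}$ for all events $F$, uniformly in $n$. We now drive the vacancy model by $(E,S^n)$. Then \eqref{Gsmall}, \eqref{split} and the $C$-tightness of $n^{-1/2}U(n\,\cdot)$ remain valid under $\PP$. The error terms below are uniform over $t\in[0,\tau]$.

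Let $Z^n=\beta^n1-Q^n$, and let $Y^n=N\beta^n+n-|X^n|\ge0$ be the number of vacant places and idle servers. Put $y^n=Y^n(0)$. On $[0,\tau]$,
\[
Y^n(t)=y^n+U(nt)+|R^n(t)|.
\]
While some queue is nonempty, $Z^n$ obeys the rules of the vacancy model. This is the case when $Z^n_i>|Z^n|/N+1$. So the proof of Lemma \ref{lem2} applies to $Z^n$, with an extra error from the jump at the left end of the interval used there. That jump is at most $G^*(nT)$. We conclude that $\max_{i,j}|Q^n_i-Q^n_j|\le C_0G^*(nT)$, and that $Y^n\le C_0G^*(nT)$ at loss times. Consequently,
\begin{equation}\label{ssc}
\hat Q^n_i=N^{-1}(1\cdot\hat X^n)^++o_\PP(1),\qquad |R^n(t)|=(I(nt)-y^n)^++o_\PP(\sqrt n).
\end{equation}
In particular, $Y^n(t)=|Z(y^n,nt)|+o_\PP(\sqrt n)$.

Given $\delta>0$, choose a fixed finite partition of $[0,T]$ such that, for large $n$ and with probability at least $1-\delta$, the process $Y^n(\cdot\w\tau)$ oscillates by less than $\beta^n/2$ on each cell. Consider on this event the part of a cell that precedes $\tau$, and let $s$ be its left end.

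If $Y^n(s)\le\beta^n$, then $Y^n<N\beta^n$ throughout, so some queue is nonempty. Also $Z^n(s)-Z(y^n,ns)=o_\PP(\sqrt n)$. By Lemma \ref{lem1}(ii), the increments of $R^n(t)$ and $R(y^n,nt)$ in the cell differ by $o_\PP(\sqrt n)$. If $Y^n(s)>\beta^n$, then, outside an event of vanishing probability, neither system has a loss in the cell. Sum over the cells and recall that $\delta$ is arbitrary. By \eqref{split},
\begin{equation}\label{Rn}
\hat R^n(t)=pn^{-1/2}(I(nt)-y^n)^++o_\PP(1)=p\sup_{s\le t}\big(1\cdot(\hat X^n+\hat R^n)(s)-N\beta\big)^++o_\PP(1).
\end{equation}

Let $W^n_i(t)=n^{-1/2}(E_i(nt)-S_i(n\la_it))-\rho_i\hat\mu_it$, so that $(\hat X^n(0),W^n)\To(X_0,W)$. Since $|\hat\Psi^n|\le\kappa$ before $\tau$, the identity $X^n=X^n(0)+E^n-D^n-R^n$ and \eqref{ssc} give
\[
\hat X^n+\hat R^n=\hat X^n(0)+W^n+\int_0^\cdot\bb(\hat X^n(u))du+o_\PP(1).
\]
With \eqref{Rn} and Gronwall's lemma, this yields $\|\hat X^n-\mathcal S_p(\hat X^n(0)+W^n)\|_\tau\To0$. Finally, $|\hat\Psi^n|\le|\hat X^n|+N\beta$, whence
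\[
\limsup_n\PP(\tau<T)\le\PP(\|X^p\|_T\ge\kappa-N\beta-1).
\]
Letting $\kappa\to\iy$ gives $\hat X^n\To X^p$. Joint convergence with $\hat R^n$ follows from the equation for $\hat X^n+\hat R^n$.
\qed

\section{A limit result under summable mixing}\label{sec3}

Let $q(v)=\inf\{u\ge0:\PP(|E(1)|>u)\le v\}$ be the upper quantile function of the number of arrivals in a unit of time.

\begin{theorem}\label{th2}
Assume (A) and
\begin{equation}\label{dmr}
\sum_{k\ge0}\int_0^{\al(k)}q(v)^2dv<\iy.
\end{equation}
Then $p=\lim_{x\to\iy}P(x)$ exists, and $(\hat X^n,\hat R^n)\To(X^p,pL^p)$. In particular, under (A), the limit exists if $|E(1)|$ is bounded and $\sum_k\al(k)<\iy$.
\end{theorem}

Condition \eqref{dmr} is the one under which the FCLT is proved in \cite{DMR}. Its bounded case goes back to Ibragimov \cite{Ibr}. It holds, for example, when $|E(1)|$ has an exponential moment and $\al(k)=O(k^{-1-\delta})$ for some $\delta>0$. This includes Poisson arrivals jointly modulated by a stationary, irreducible, finite Markov chain. The theorem identifies $p$ through \eqref{defP}, and does not give it in closed form.

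The next two lemmas will be used in Section \ref{sec4} as well. Besides (A), they require only that
\begin{equation}\label{weak}
\al(k)\le C/k,\qquad \PP(M(k)>u)\le Ck/u^2,\qquad k\in\N,\ u>0.
\end{equation}
The second bound implies $\EE M(k)\le C\sqrt k$ and $\EE(M(k)-u)^+\le Ck/u$.

\begin{lemma}\label{lem3}
Assume (A) and \eqref{weak}. For all $k\in\N$ and $y\ge0$,
\[
\big|\EE h\big(y+U(k)+|R(y,k)|\big)-h(y)-\EE R(y,k)\big|\le Ck^{1/4}.
\]
\end{lemma}

\pf{}
Write $\zeta(t)=|Z(y,t)|$. We first show that, uniformly in $y$,
\begin{equation}\label{dec}
\EE H_k(Z(y,k))=\EE h(\zeta(k))+O(k^{1/4}).
\end{equation}
A dyadic decomposition of $k-s$ gives
\[
G(k)\le1+4M(k-1,k)+\sum_{j=1}^{\lceil\log_2k\rceil}\big(4M((k-2^j)^+,k)-\la_*2^{j-1}\big)^+.
\]
Each term has bounded mean. By Lemma \ref{lem2}, replacing $H_k(Z(y,k))$ by $H_k(\zeta(k))$ therefore costs $O(\log2k)$ in expectation.

Let $g=\lceil\sqrt k\rceil$ and $\zeta'=\zeta(k-g)$. The loss over $(k-g,k]$ from any state is at most that from state zero, which is at most $C_0M(k-g,k)$. Hence $\EE|\zeta(k)-\zeta'|\le C\sqrt g\le Ck^{1/4}$. So we may replace $\zeta(k)$ by $\zeta'$ on both sides of \eqref{dec}.

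The vectors $f_m=H_k(m)-H_k(m-1)$ take values in $\{0,\be_1,\ldots,\be_N\}$, and
\[
\EE H_k(\zeta')-\EE h(\zeta')=\sum_{m\ge1}{\rm Cov}(f_m,1_{\{\zeta'\ge m\}}).
\]
Each coordinate of the $m$th term is bounded in absolute value by $\al(g)$, and also by $\PP(\zeta'\ge m)\w\PP(\zeta'<m)$. Since $|\zeta'-y|\le C_0M(k)$, the sum has norm at most
\[
C\sum_m\min\Big(\frac1g,\frac k{(m-y)^2}\Big)\le C\sqrt{k/g}\le Ck^{1/4}.
\]
This proves \eqref{dec}. Taking expectations in \eqref{coc}, we obtain
\begin{equation}\label{ck}
\EE h\big(y+U(k)+|R(y,k)|\big)-h(y)-\EE R(y,k)=c_k+O(k^{1/4}),
\end{equation}
where the vector $c_k$ does not depend on $y$.

Average \eqref{ck} over $y\in[x,2x]$, and let $x\to\iy$ with $k$ fixed. By \eqref{Rb}, $\EE|R(y,k)|\to0$. For any $u\in\R$,
\[
\Big|\frac1x\int_x^{2x}(h(y+u)-h(y))dy-u\,\frac{h(2x)-h(x)}x\Big|\le\min(2|u|,u^2/x).
\]
As $\EE U(k)=0$, the averaged left side of \eqref{ck} tends to zero. Thus $c_k=O(k^{1/4})$.
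\qed

Fix a smooth probability density $\psi$ supported in $[1,2]$, and let
\[
\tilde P(x)=\int\psi(y)h'(xy)dy,\qquad \ph(y)=\int_{y/2}^y\psi(u)du.
\]
Integration by parts and \eqref{slow} show that $\tilde P(x)-P(x)\to0$. The function $\ph$ takes values in $[0,1]$, is supported in $[1,4]$, and satisfies $\sum_{j\in\Z}\ph(2^{-j}y)=1$ for $y>0$.

Given a scale $x\ge1$, let $k=\lceil x^{3/2}\rceil$ and define
\begin{gather*}
\Phi_x(u)=\min(|u|^3/x,\,x|u|),\qquad v_x=k^{-1}\EE[U(k)^2;|U(k)|\le x],\\
J_x(y)=k^{-1}\EE\big[R(y,k)-h\big(y+U(k)+|R(y,k)|\big)+h(y+U(k))\big].
\end{gather*}
Since $x/\sqrt k\to\iy$, Fatou's lemma gives $\liminf_{x\to\iy}v_x\ge\sig^2$.

\begin{lemma}\label{lem4}
Assume (A) and \eqref{weak}. Then, with $k=\lceil x^{3/2}\rceil$,
\[
\frac{v_x}2\big(\tilde P(2x)-\tilde P(x)\big)=\int\ph(y/x)J_x(y)dy+O\big(x^{-1/8}+k^{-1}\EE\Phi_x(U(k))\big).
\]
\end{lemma}

\pf{}
Let $F(u)=\int\ph(y/x)h(y+u)dy$. By Lemma \ref{lem3},
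\[
\EE F(U(k))-F(0)=k\int\ph(y/x)J_x(y)dy+O(xk^{1/4}).
\]
We have $F'(u)=\int\ph((y-u)/x)h'(y)dy$ and $|h'|\le1$. Hence $|F'|\le Cx$, $|F'''|\le C/x$, and
\[
F''(0)=-\int\ph'(y)h'(xy)dy=\tilde P(2x)-\tilde P(x).
\]
The bounds on the derivatives give
\[
|F(u)-F(0)-uF'(0)-\tfrac12u^21_{\{|u|\le x\}}F''(0)|\le C\Phi_x(u).
\]
Substitute $u=U(k)$, take expectations and divide by $k$.
\qed

\pf{ of Theorem \ref{th2}}
Since $q\ge1$ near zero, \eqref{dmr} implies $\sum_k\al(k)<\iy$. By monotonicity, $\al(k)\le C/k$.

We use Rio's Fuk-Nagaev inequality \cite[Theorem 6.2, with $r=4$]{Rio}. Let $T_j$ be the partial sums of a centered stationary real sequence whose mixing coefficients are at most $\al$. Suppose the absolute value of a term has upper quantile function at most $\tilde q$. Put $\al^{-1}(v)=\#\{j\ge0:2\al(j)>v\}$. Then
\[
\PP\Big(\max_{j\le k}|T_j|\ge4u\Big)\le4\Big(1+\frac{u^2}{4s_k^2}\Big)^{-2}+\frac{4k}u\int_0^1\tilde q(v)1_{\{\al^{-1}(v)\tilde q(v)>u/4\}}dv.
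\]
Here $s_k^2$ is the sum of the absolute covariances of all pairs among the first $k$ terms. By the covariance inequality \cite[Theorem 1.1]{Rio}, $s_k^2\le Ck\int_0^1\al^{-1}\tilde q^2dv$.

Apply this to $T_j=E_i(j)-\la_ij$, with $\tilde q=q+\La$. The integral $\int_0^1\al^{-1}\tilde q^2dv$ is finite by \eqref{dmr}. Monotonicity of $E$ controls non-integer times, and Doob's $L^4$ inequality controls $S$. We obtain
\begin{equation}\label{tail}
\PP(M(k)>u)\le C\frac{k^2}{u^4}+\frac ku\,\gamma(u),\qquad k\in\N,\ u>0,
\end{equation}
where $\gamma$ is nonincreasing and, by Fubini's theorem, $\int_0^\iy\gamma(u)du<\iy$. In particular $\gamma(u)\le C/u$, so \eqref{weak} holds.

Now take $k=\lceil x^{3/2}\rceil$. For $y\ge x$, \eqref{Rb} gives
\[
x|J_x(y)|\le2k^{-1}x\,\EE(C_0M(k)-x)^+\le Ck^{-1}\EE\Phi_x(M(k)).
\]
Also $|U(k)|\le M(k)$. By Lemma \ref{lem4} and \eqref{tail}, for large $x$,
\begin{align*}
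|\tilde P(2x)-\tilde P(x)|&\le Cx^{-1/8}+\frac Ck\int_0^\iy\min\Big(\frac{u^2}x,x\Big)\PP(M(k)>u)du\\
&\le Cx^{-1/8}+C\frac{\sqrt k}x+C\int_0^\iy\min\Big(\frac ux,\frac xu\Big)\gamma(u)du.
\end{align*}
The right side is summable over $x=2^j$, $j\in\N$, because $\sum_j\min(2^{-j}u,2^j/u)\le4$. Thus $\tilde P(2^j)$ converges, and so does $P(2^j)$. By \eqref{slow}, $P(x)$ converges as $x\to\iy$. Theorem \ref{th1} completes the proof.
\qed

\section{Counterexamples to existence of limits for stationary arrivals}\label{sec4}

In this section the classes are independent, and each is generated by a {\it burst source}, defined as follows. Class $i$ has a clock $\Pi_i$. This is a counting process with unit jumps, called ticks, whose pieces over successive unit intervals are i.i.d. We assume that $\Pi_i(1)$ has mean $\la_i$ and a finite exponential moment. Number the ticks $1,2,\ldots$. Independently of the clock, partition $\Z$ into {\it cycles} by a stationary renewal process whose steps are distributed as an $\N$-valued random variable $B_i$. We assume that
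\begin{equation}\label{B}
\PP(B_i=1)>0,\qquad u^2\PP(B_i>u)\to0\quad\text{as }u\to\iy.
\end{equation}
Fix $A\in\{2,3,\ldots,\iy\}$. In a cycle of $b$ ticks the source sends exactly $b$ customers, as early as possible, at most $A$ per tick. Thus $\min(Am,b)$ have been sent by the $m$th tick of the cycle.

When $A=\iy$ and the clock is Poisson, the source sends a batch and then waits one exponential time for each customer in it. The queueing system, together with the number of ticks left in each cycle, is then a countable Markov chain.

As shown below, $E$ satisfies (A) with the same $\la$ and $\Sigma$ as the clocks. The tail condition in \eqref{B} is the familiar one from the FCLT for regenerative processes \cite{GW}. It allows $\EE B_i^2=\iy$, which is what we exploit. Define measures on $\N$ by
\[
\nu_i(\{b\})=\frac{\la_i\PP(B_i=b)}{\EE B_i},\qquad V_i(db)=\frac N{\sig^2}\,b^2\nu_i(db),\qquad \nu=\sum_i\nu_i,\qquad V=\sum_iV_i.
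\]
Thus $\nu_i(\{b\})$ is the rate at which class-$i$ cycles of length $b$ begin. Write $V(x)=V((0,x])$, and let
\begin{equation}\label{pi}
\pi_i(x)=\int_{(0,x]}e^{V(b)-V(x)}V_i(db),\qquad i=1,\ldots,N.
\end{equation}

\begin{theorem}\label{th3}
Consider burst sources satisfying \eqref{B}. If $\EE B_i^2<\iy$ for all $i$, the diffusion limit exists. Otherwise,
\[
\limsup_{x\to\iy}|P(x)-\pi(x)|\le C_0/A,
\]
where $C_0$ depends only on $N$ and $\la$. In this second case, if $A=\iy$, the diffusion limit exists if and only if $\pi(x)$ converges, and its direction of reflection is then $\lim_{x\to\iy}\pi(x)$.
\end{theorem}

For example, take Poisson clocks, equal arrival rates and $A=\iy$. If $B_i=1$ for all $i$, the arrivals are Poisson, and $p=N^{-1}1$ by symmetry. Now change only $B_1$, so that $\PP(B_1>u)\sim c/(u^2\log u)$. The first and second order data stay the same, but $p=\be_1$.

\begin{theorem}\label{th4}
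Let $\la\in(0,\iy)^N$, and let $K\subset\Delta$ be nonempty, compact and connected. Let $a:\R_+\to(0,\iy)$ be nonincreasing and doubling, meaning $\inf_ua(2u)/a(u)>0$. Suppose that $\sum_ka(k)=\iy$.
\begin{itemize}
\item[(i)] There are burst sources with Poisson clocks and $A=\iy$ for which $\al(k)=O(a(k))$ and $\calK=K$.
\item[(ii)] For every $\delta>0$ there are burst sources for which $|E(1)|$ is bounded, $\al(k)=O(a(k))$, and $\calK$ is within Hausdorff distance $\delta$ of $K$.
\end{itemize}
In both cases (A) holds with the given $\la$, the classes are independent, and $E$ has no fixed times of discontinuity.
\end{theorem}

Taking $K=\Delta$ and $\delta$ small in (ii) shows that summability in the last assertion of Theorem \ref{th2} is sharp.

For the proofs, call the cycle containing the integer $\Pi_i(t)$ {\it current} at time $t$. Its length has the size-biased law of $B_i$, whose tail at $u$ is $o(1/u)$. If $\Pi_i(t)$ is the $m$th element of a cycle of length $b$, put $\ell_i(t)=\min(Am,b)-m\in[0,b]$. Then
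\[
E_i(t)=\Pi_i(t)+\ell_i(t)-\ell_i(0).
\]
Let $M^0$ and $U^0$ be defined as $M$ and $U$, with $\Pi$ in place of $E$. Then $\EE M^0(k)^4\le Ck^2$.

\begin{lemma}\label{lem5}
Burst sources satisfy (A), with $\Sigma={\rm diag}({\rm Var}\,\Pi_i(1))$, and they satisfy \eqref{weak}. If $a$ is positive, nonincreasing and doubling, and $\EE[B_i;B_i>u]\le Ca(u)$ for all $i$ and $u$, then $\al(k)=O(a(k))$. Finally, with $k=\lceil x^{3/2}\rceil$, one has $v_x\to\sig^2$ and $k^{-1}\EE\Phi_x(U(k))=O(x^{-1/4})$.
\end{lemma}

\pf{}
Stationarity holds because the partitions are stationary and independent of the clocks.

For mixing we use the classical coupling of renewal processes \cite{Lin}. Take two independent copies of the partition for class $i$, and let $T_0\le T_1$ be the ends of the cycles containing $0$. If $T_{j-1}<T_j$, let $T_{j+1}$ be the first cycle end at or after $T_j$ in the copy to which $T_{j-1}$ belongs. Stop when two successive terms agree, and call the common value $T$.

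Given the previous steps, $T_{j+1}=T_j$ with probability at least some $c\in(0,1)$. This follows from the renewal theorem and $\PP(B_i=1)>0$. The conditional probability that $T_{j+1}-T_j>u$ is at most $\sum_{m\ge1}\PP(B_i>u+m)\le Ca(u)$. Also $\PP(T_1>u)\le Ca(u)$. Doubling gives $a(u/v)\le Cv^Ca(u)$ for $v\ge1$, so
\[
\PP(T>u)\le C\sum_{j\ge1}(1-c)^ja\big(u/(2j^2)\big)\le Ca(u).
\]
Follow the second copy up to $T$, and the first thereafter. The resulting partition is stationary, and independent of those cycles of the first copy that begin at or before $0$.

Apply this construction to each class, with $\Pi_i(j)$ in place of $0$. The arrivals after time $j+k-1$ generated by the new partitions are independent of $E|_{[0,j]}$. They agree with the true ones unless, for some class, the corresponding $T$ exceeds $\Pi_i(j+k-1)-\Pi_i(j)$. Hence
\[
\al(k)\le Ca(\la_*(k-1)/2)+Ce^{-ck}\le Ca(k).
\]
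By \eqref{B} the choice $a(u)=1/(1+u)$ is always permitted, so $\al(k)\le C/k$.

Let $\eta_i$ be the minimum of $A'\Pi_i(k)$ and the length of the cycle current at time $0$, where $A'=A$ if $A<\iy$ and $A'=1$ otherwise. Then $\|\ell_i-\ell_i(0)\|_k$ is at most $\eta_i$ plus the largest length of a cycle begun in $(0,k]$. By independence and Markov's inequality, $\PP(\eta_i>u)\le Ck/u^2$. The largest length exceeds $u$ with probability at most $k\nu((u,\iy))=k\cdot o(u^{-2})$. This proves \eqref{weak}. Since $\eta_i$ is bounded in $k$ almost surely, it also gives $k^{-1/2}\|E-\Pi\|_k\To0$, and (A) follows.

Lastly, $|U(k)-U^0(k)|\le\Theta:=|\ell(k)-\ell(0)|$. The preceding bounds and the size-biased tail give $\PP(\Theta>u)\le C\min(u^{-1},ku^{-2})$. For $k=\lceil x^{3/2}\rceil$, it follows that $\EE(\Theta\w x)^2\le Cx=o(k)$ and $\EE\Phi_x(\Theta)\le Cx\log2x$. Now $|U(k)|\w x\le|U^0(k)|+\Theta\w x$ and $\EE U^0(k)^2=\sig^2k$, so $\limsup v_x\le\sig^2$. Together with $\EE\Phi_x(U^0(k))\le Ck^{3/2}/x$, this proves the last assertions.
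\qed

The next estimate says that, at scale $x$, losses are caused by single bursts. A burst of size $b$ that meets $y$ evenly spread vacancies loses about $r=(b-y/N)^+$ customers.

\begin{lemma}\label{lem6}
There is $c_0\in(0,1/N]$ such that, for all large $x$ and all $y\in[x,4x]$, with $r=(b-y/N)^+$,
\[
\Big|J_x(y)-\sum_i\int\big(r\be_i-h(y+r)+h(y)\big)\nu_i(db)\Big|\le\frac{C_0}A\int_{b>c_0x}b\,\nu(db)+Cx^{-21/20}.
\]
\end{lemma}

\pf{}
Let $k=\lceil x^{3/2}\rceil$ and $w=x^{9/10}$. Call a cycle {\it long} if it begins in $(0,k]$ and its length exceeds $w$. Let $\calN$ be the number of long cycles. Put $R=R(y,k)$ and
\[
\Xi=R-h(y+U(k)+|R|)+h(y+U(k)),\qquad \Xi'=\sum_{\text{long cycles}}\big(r\be_i-h(y+r)+h(y)\big),
\]
where $i$ and $b$ are the class and length of the cycle. For large $x$, $r=0$ whenever $b\le w$. The quantity to be bounded is then $k^{-1}|\EE\Xi-\EE\Xi'|$.

Let $\calG$ be the event that $M^0(k)\le w$, that $\calN\le1$, and that all cycles current at time $0$ or $k$ have length at most $w$. Two given ticks both begin long cycles with probability at most $Cw^{-4}$. Therefore
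\[
\EE\,\calN(\calN-1)\le Ck^2w^{-4},\qquad \PP(\calG^c)+\EE[\calN;\calG^c]\le C(k^2w^{-4}+w^{-1})\le Cx^{-3/5}.
\]
We have $|\Xi|\le C_0M(k)$ and $|\Xi'|\le2\sum_{\rm long}b$. For any $u>0$, bound $M(k)$ by $u+(M(k)-u)^+$, and each $b$ by $u+(b-u)^+$. Choosing $u=x^{21/20}$ gives
\begin{equation}\label{bad}
\EE[|\Xi|+|\Xi'|;\calG^c]\le C(ux^{-3/5}+k/u)\le Cx^{9/20}.
\end{equation}

We now work on $\calG$, where $|U(k)|\le C_0w$. If no long cycle has length above $c_0x$, then $M(k)\le C_0w+c_0x$. For $c_0$ small enough and $x$ large, \eqref{Rb} gives $R=0$, and so $\Xi=\Xi'=0$.

Otherwise there is exactly one long cycle, of class $i$ and length $b>c_0x$, and it ends by time $k$. Let $s$ and $s'$ be the first and last times at which it sends customers. We consider three periods.

Before $s$ we have $M\le C_0w$. By Lemma \ref{lem2} there is no loss, and $|Z_i(y,s-)-y/N|\le C_0w$.

On $[s,s']$ there are exactly $b$ class-$i$ arrivals. Since $\Pi_i(s')-\Pi_i(s)\le b/A$, we have $s'-s\le(b/A+2w)/\la_i$. So this interval contains at most $C_0(w+b/A)$ other events. If they were deleted, the loss in the interval would be $(b-Z_i(y,s-))^+\be_i$. By Lemma \ref{lem1}(iii), the true loss is within $C_0(w+b/A)$ of $r\be_i$.

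After $s'$, add one class-$i$ arrival at each remaining tick of the long cycle, and replace the state at $s'$ by zero. By Lemma \ref{lem1} this can only increase the losses. The modified input has $M(s',k)\le C_0w$, so the loss over $(s',k]$ is at most $C_0w$.

Altogether $|R-r\be_i|\le C_0(w+b/A)$. As $h$ is Lipschitz, the same bound holds for $|\Xi-\Xi'|$. Hence
\[
\EE[|\Xi-\Xi'|;\calG]\le C_0k\int_{b>c_0x}(w+b/A)\nu(db)\le\frac{C_0k}A\int_{b>c_0x}b\,\nu(db)+Cx^{2/5}.
\]
Add \eqref{bad} and divide by $k$.
\qed

\pf{ of Theorem \ref{th3}}
With $c_0$ as in Lemma \ref{lem6}, let
\[
\omega_x(b)=\frac xb1_{\{b>c_0x\}},\qquad \chi_x(b)=\frac2{Nb^2}\int\ph(y/x)(b-y/N)^+dy,\qquad \eps(x)=\int\omega_x\,dV.
\]
By \eqref{B}, $\eps(x)\to0$. Also $V(2x)-V(x)\le2\eps(x)$.

When $r=b-y/N>0$, both $y$ and $y+r$ lie in $[0,Nb]$. So \eqref{slow} gives $h(y+r)-h(y)=rP(b)+o(b)$ as $b\to\iy$, uniformly in $y$. Combining Lemmas \ref{lem4}, \ref{lem5} and \ref{lem6}, we get
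\begin{equation}\label{rec}
\Big|\tilde P(2x)-\tilde P(x)-\sum_i\int\chi_x(b)(\be_i-P(b))V_i(db)\Big|\le\Big(\frac{C_0}A+o(1)\Big)\eps(x)+Cx^{-1/20}.
\end{equation}

In the following sums, $x$ ranges over integer powers of 2, and $x_1<x_2$ are such powers. We have $\sum_x\chi_x(b)=1$ and $0\le\chi_x(b)\le C_0(x/b)1_{\{b>x/N\}}$. It follows that
\[
\Big|\sum_{x_1\le x<x_2}\chi_x-1_{(x_1,x_2]}\Big|\le C_0(\omega_{x_1}+\omega_{x_2}),\qquad
\sum_{x_1\le x<x_2}\omega_x\le C_0\big(1_{(x_1,x_2]}+\omega_{x_1}+\omega_{x_2}\big).
\]
Summing \eqref{rec}, we obtain, with $\theta=C_0/A$,
\begin{equation}\label{ode}
\Big|P(x_2)-P(x_1)-\sum_i\int_{(x_1,x_2]}(\be_i-P)dV_i\Big|\le(\theta+o(1))(V(x_2)-V(x_1))+o(1)
\end{equation}
as $x_1\to\iy$, uniformly in $x_2$. By \eqref{slow} and $V(2x)-V(x)\to0$, this extends to all real $x_1\le x_2$.

If $\EE B_i^2<\iy$ for all $i$, then $V(\iy)<\iy$. By \eqref{ode}, $P(x)$ converges, and Theorem \ref{th1} gives the limit.

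Suppose now that $V(\iy)=\iy$. Since $V(\{b\})\to0$, we have $|\pi(x)|\to1$. For integer $b\ge2$, \eqref{pi} gives
\[
\pi(b)-\pi(b-1)=\sum_i(\be_i-\pi(b))V_i(\{b\})+O(V(\{b\})^2).
\]
So $d=P-\pi$ is bounded and satisfies, whenever $V(x_2)-V(x_1)\le1$,
\begin{equation}\label{d}
\Big|d(x_2)-d(x_1)+\int_{(x_1,x_2]}d(b)V(db)\Big|\le\theta(V(x_2)-V(x_1))+o(1).
\end{equation}
Let $m=\limsup_{x\to\iy}|d(x)|$. For large $x_2$, choose $x_1$ with $V(x_2)-V(x_1)=\frac14+o(1)$. Applying \eqref{d} on $(b,x_2]$ shows that $|d(x_2)-d(b)|\le(m+\theta)/4+o(1)$ for $b\in(x_1,x_2]$. Inserting this in \eqref{d} gives
\[
\tfrac54|d(x_2)|\le m+\tfrac1{16}(m+\theta)+\tfrac14\theta+o(1).
\]
Hence $3m\le5\theta$, which is the asserted bound. The last assertion follows from Theorem \ref{th1}.
\qed

\pf{ of Theorem \ref{th4}}
If $a$ does not tend to zero, replace it by $1/(1+u)$. Let $d_j=2^j(a(2^j)-a(2^{j+1}))$. Then
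\[
\sum_{j\ge1}d_j\ge\sum_{m\ge1}2^{m-1}a(2^m)=\iy.
\]
We can therefore choose $\eps_j\in[0,d_j]$ with $\eps_j\to0$ and $\sum_j\eps_j=\iy$. Divide $\N$ into consecutive finite blocks, such that the sum of $\eps_j$ over the $m$th block is at least $m$.

Since $K$ is compact and connected, there are points $p^m\in K$ with $|p^{m+1}-p^m|\to0$ whose set of limit points is $K$. To construct them, visit finer and finer finite nets of $K$, using chains in $K$ with smaller and smaller steps. For $j\ge j_0$ in the $m$th block, put
\[
\nu_i(\{2^j\})=4^{-j}\eps_j\,p^m_i.
\]
Take $j_0\ge1$ so large that $\sum_{j\ge j_0}2^{-j}\eps_j<\la_*$. Give $\nu_i$ one further atom, at $1$, so that $\int b\,\nu_i(db)=\la_i$. Let $B_i$ have law $\nu_i/\nu_i(\N)$. This agrees with the earlier definition of $\nu_i$.

Condition \eqref{B} holds because $\eps_j\to0$. For $u\ge1$,
\[
\EE[B_i;B_i>u]\le C\sum_{2^j>u}2^{-j}d_j\le Ca(u).
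\]
By Lemma \ref{lem5}, $\al(k)=O(a(k))$, whatever the clocks and the value of $A$.

By \eqref{pi}, $\pi(x)$ is a combination of the points $p^m$ with nonnegative weights whose sum tends to 1. Suppose $\lfloor\log_2x\rfloor$ lies in block $m$. The blocks before $m-1$ have total weight tending to zero, and so $|\pi(x)-p^m|\to0$. Thus the set of limit points of $\pi$ is $K$.

For (i), use Poisson clocks and $A=\iy$, and apply Theorem \ref{th3}. For (ii), construct the $i$th clock by placing $\lceil\la_i\rceil$ independent uniform points in each unit interval, and keeping each independently with probability $\la_i/\lceil\la_i\rceil$. Take a finite $A>C_0/\delta$, with $C_0$ as in Theorem \ref{th3}. Then $|E(1)|\le A\sum_i\lceil\la_i\rceil$, and the Hausdorff distance between $\calK$ and $K$ is at most $C_0/A<\delta$.
\qed

\footnotesize
\begin{thebibliography}{99}

\bibitem{AC} R.~Atar and A.~Cohen. Serve the shortest queue and Walsh Brownian motion. {\it Ann. Appl. Probab.}, 29(1):613--651, 2019.

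\bibitem{AS} R.~Atar and S.~Saha. A note on non-existence of diffusion limits for serve-the-longest-queue when the buffers are equal in size. {\it Electron. Commun. Probab.}, 21, no.~2, 1--10, 2016.

\bibitem{AS-game} R.~Atar and S.~Saha. An $\eps$-Nash equilibrium with high probability for strategic customers in heavy traffic. {\it Math. Oper. Res.}, 42, 2017. arXiv:1505.01328.

\bibitem{BPP} V.~Bogdanskii, I.~Pavlyukevich and A.~Pilipenko. Limit behaviour of random walks on $\Z^m$ with two-sided membrane. arXiv:2108.02193, 2021.

\bibitem{Bre} P.~Br\'emaud. {\it Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{DMR} P.~Doukhan, P.~Massart and E.~Rio. The functional central limit theorem for strongly mixing processes. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 30:63--82, 1994.

\bibitem{FS} G.~J. Foschini and J.~Salz. A basic dynamic routing problem and diffusion. {\it IEEE Trans. Commun.}, 26:320--327, 1978.

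\bibitem{GW} P.~W. Glynn and W.~Whitt. Limit theorems for cumulative processes. {\it Stochastic Process. Appl.}, 47:299--314, 1993.

\bibitem{Ibr} I.~A. Ibragimov. Some limit theorems for stationary processes. {\it Theory Probab. Appl.}, 7:349--382, 1962.

\bibitem{Lin} T.~Lindvall. {\it Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{Rei} M.~I. Reiman. Some diffusion approximations with state space collapse. In {\it Modelling and Performance Evaluation Methodology}. Springer, 1984.

\bibitem{Rio} E.~Rio. {\it Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.

\end{thebibliography}

\end{document}
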